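# Over-the-Air Majority Vote without Per-Vote Guard Times in Time-Varying Multipath Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majority vote (MV) with pulse-position modulation (PPM) needs no channel state information, but its guard times make the number of channel uses per vote linear in the delay spread. We study how far this cost can be reduced when a scheme must tolerate arbitrary time variation of the channel. We assume symbol-spaced Rayleigh taps with a common power-delay profile, shared randomness, a fixed vote reliability, a total signal-to-noise ratio $\Gamma\ge1$, many parameters, and a number of devices $K$ above a constant. For synchronized devices and every profile with $D$ taps, we give a variational formula $m^\star$. PPM with random positions and a weighted energy detector needs $O((1+\sqrt{D/K})\,m^\star)$ channel uses per vote, and every scheme needs $\Omega(m^\star/(\ln 2D\,\ln 2\Gamma D))$. For non-increasing profiles with mean delay at most $L$ and synchronization errors up to $J$, we achieve $O(L^{2/3}+J)$ without knowing the profile. For the exponential profile, we prove a matching lower bound $\Omega(L^{2/3})$ at every $\Gamma$. The schemes retain the convergence rate of distributed training by MV.

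## I. Introduction

In federated edge learning, edge devices (EDs) train a model with the help of an edge server (ES). With training by MV [2], the ES needs only the prevailing sign of each gradient coordinate. Şahin, Everette, and Hoque [1] obtain this sign over the air by comparing the energies at two pulse positions on the bins of DFT-spread OFDM. Their scheme, PPM-MV, uses no channel state information and is meant to tolerate time-varying channels. However, each pulse is followed by a guard time that covers the excess delay and the synchronization error. They identify resource consumption as the shortcoming of the scheme. We ask how much of this guard time is necessary.

Other non-coherent MV schemes use subcarriers [3], complementary sequences [4], or zeros of polynomials [5], and [6] analyzes unbiased non-coherent mappings. The designs in [3]–[5] avoid per-vote guard times by relying on a channel that is constant over a block longer than the delay spread. Random pulse positions [7] and energy detection under inter-symbol interference [8] are familiar from impulse radio. On the converse side, Koch and Lapidoth [9] show that the non-coherent capacity of a multipath channel is bounded in the signal-to-noise ratio (SNR) if the tap powers decay no faster than geometrically. None of these works determines how the cost of a vote grows with the delay spread.

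We show that the answer depends on the shape of the power-delay profile. Under the assumptions in the abstract, we obtain the following results.

- For every finite profile, every $\Gamma\ge1$, and synchronized EDs, PPM with a weighted energy detector is optimal up to two logarithmic factors once $K\ge D$ (Theorem 1).
- If the profile is non-increasing, the linear cost in [1] falls to the $2/3$ power of the mean delay (Theorem 2).
- For the exponential profile, no waveform, decoder, or transmit power improves this exponent (Theorem 3).
- For some smooth profiles, a linear cost is necessary up to logarithmic factors (Example 1).

The proof of Theorem 1 uses a regularized form of Lewis weights [10], [11], a volume argument known from greedy approximation [12], and Maurey's sampling method [13]. Theorem 3 uses Shtarkov's integral [14] and the cyclic lemma [15]. That calculation is an analogue, for exponential variables, of the one behind the intrinsic volumes of the Brownian motion body [16], [17]. The cube-root regret of monotone sequences also appears in [18].

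*Notation:* Products and quotients of two vectors are entrywise. The letters $c$ and $C$ denote positive absolute constants that may change between lines. $\mathcal E_\nu$ is the density of independent exponential variables with means $\nu_t$, and $\mathrm{KL}$ is relative entropy. We set $c_\delta=\ln2+\delta\ln\delta+(1-\delta)\ln(1-\delta)$.

## II. System Model

### A. Distributed Training by Majority Vote

There are $K$ EDs and $q$ parameters. In each round, ED $k$ computes a stochastic gradient $\tilde{\mathbf g}_k$ and forms the votes $b_{k,i}=\operatorname{sign}(\tilde g_{k,i})\in\{\pm1\}$. The ES obtains $\mathbf v\in\{\pm1\}^q$ over the air. The parameters then move by $-\eta\mathbf v$.

### B. Signal Model

A round uses $M$ bins. ED $k$ sends $x_{k,1},\dots,x_{k,M}$, where $\mathbb E\sum_t|x_{k,t}|^2\le M$ for every vote vector, and $x_{k,t}=0$ outside the frame. The ES receives

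$$r_t=\sum_{k=1}^K\sum_{l\ge0}\sqrt{\rho_{l-\tau_k}}\;h_{k,l}(t)\,x_{k,t-l}+z_t,\qquad t=1,\dots,M. \tag{1}$$

The profile $\rho$ is a probability vector on $\{0,1,\dots\}$, extended by zero. The offsets $\tau_k\in\{0,\dots,J\}$ are unknown, and $z_t\sim\mathcal{CN}(0,\sigma^2)$ is white noise.

The taps $h_{k,l}(\cdot)$ are independent, circularly symmetric Gaussian processes with unit variance. Their time correlations are arbitrary and unknown. This includes static channels. It also includes *fast fading*, where each tap is independent over $t$.

We write $\Gamma=K/\sigma^2$ and $y_t=|r_t|^2/\sigma^2$. A scheme may use any encoders and decoder, shared and private randomness, and the values of $\rho$, $J$, $K$, and $\sigma$.

### C. Performance Metrics

Let $\phi_i(b)$ be the fraction of EDs whose $i$th vote differs from $b$. For $0<\delta<1/2$, a scheme is *$\delta$-reliable* if

$$\mathbb P[v_i\ne b]\le\delta+2\phi_i(b) \tag{2}$$

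for all $i$, both signs $b$, and all votes, offsets, and time correlations. The error formula derived in [1] satisfies (2) with $\delta=1/(2\Gamma+2)$. Proposition 1 below shows that (2) is sufficient for training.

Let $M(q)$ be the shortest frame that admits a $\delta$-reliable scheme. The optimal number of bins per vote is

$$m_{\rm opt}=\liminf_{q\to\infty}M(q)/q .$$

## III. Majority Vote with Randomly Placed Pulses

### A. Edge Devices – Transmitter

A *design* consists of pulse densities $\pi_u\ge0$ and pulse energies $a_u>0$, $u\in\mathbb Z$, with a common period $M_0$. It also contains finitely supported real filters $w_u$ with $w_{u+M_0}(t+M_0)=w_u(t)$. Its envelope $P_u=\pi_ua_u$ must have average at most $\Gamma$. Let $R>0$ be the average of $\pi_u$.

Fix a repetition number $n$, and let $M$ be the smallest multiple of $M_0$ with $RM\ge nq$. Thus $M/q\to n/R$.

For each coordinate $i$ and each $j\le n$, the shared randomness independently selects a pair of positions $(u_{i,j}^+,u_{i,j}^-)$. The two positions have the same offset within a period, drawn with probability proportional to $\pi$. Their periods are independent and uniform in the frame. Each position therefore equals $u$ with probability $\pi_u/(RM)$.

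ED $k$ sends

$$x_{k,t}=s_{k,t}\sqrt{p_{k,t}/\Gamma},\qquad p_{k,t}=a_t\,\#\{(i,j):u_{i,j}^{b_{k,i}}=t\},$$

where the $s_{k,t}$ are independent uniform QPSK symbols. The energy constraint holds because $\mathbb E p_{k,t}\le P_t$. Pulses may overlap or collide.

### B. Edge Server – Receiver

With $y_t=0$ outside the frame, the ES computes

$$v_i=\operatorname{sign}(\Delta_i),\qquad \Delta_i=\frac1n\langle W,y\rangle,\qquad W=\sum_{j=1}^n\big(w_{u_{i,j}^+}-w_{u_{i,j}^-}\big).$$

### C. Why Does It Work without Guard Times?

The other pulses contribute the same mean energy at both positions of a pair. Hence only their fluctuations matter. For an offset $\tau$, put

$$\tilde\rho_l=\rho_{l-\tau},\qquad f_u(t)=a_u\tilde\rho_{t-u},\qquad \nu_t=1+\sum_u\pi_uf_u(t).$$

For a position $u$, define

$$\mathcal I=\sum_{u'}\pi_{u'}\langle w_u,f_{u'}\rangle^2,\qquad \mathcal N=\sum_tw_u(t)^2\nu_t^2,$$

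$$\mathcal S=\sum_tw_u(t)^2\Big(f_u(t)^2+\sum_{u'}\pi_{u'}f_{u'}(t)^2\Big),\qquad \mathcal F=\sum_l\tilde\rho_l^2\Big(\sum_t|w_u(t)|P_{t-l}\Big)^2 .$$

**Lemma 1.** *Let $0\le\beta\le1$. Suppose that, for every $u$ with $\pi_u>0$ and every $\tau\in\{0,\dots,J\}$,*

$$1-\beta\le\langle w_u,f_u\rangle\le1,\qquad \mathcal I+\mathcal N+\mathcal S\le A,\qquad \mathcal S+\mathcal F\le B .$$

*Then, as $q\to\infty$, uniformly in the votes, offsets, and time correlations,*

$$\mathbb P[v_i\ne b]\le\frac{4A}{n}+\frac{8B}{K}+\beta+2\phi_i(b)+o(1).$$

*In fast fading, the term $8B/K$ can be omitted.*

*Proof.* With probability $1-o(1)$, the $2n$ positions of coordinate $i$ are at least $\sqrt M$ apart from each other and from the ends of the frame. Condition on such positions, and call their pulses *own* pulses. The $2n$ filters then have disjoint supports. Since $\rho$ is summable, the cross terms between own positions and the effects of the frame ends are $o(1)$. A superscript $(k)$ indicates that $\tau=\tau_k$.

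Given all positions and symbols, $r/\sigma$ is circularly symmetric Gaussian. Let $\Xi$ be its covariance matrix. Then $\operatorname{Cov}(y_t,y_{t'})=|\Xi_{tt'}|^2$, and the mean of $y_t$ is

$$\mu_t=1+\frac1K\sum_{k,l}\tilde\rho^{(k)}_l\,p_{k,t-l},$$

which does not depend on the symbols.

*Mean.* For every ED and all votes, the expected number of other pulses at a position $u'$ in the frame is $\lambda\pi_{u'}$, where $\lambda=n(q-1)/(RM)\le1$. Their mean contribution and that of the noise are periodic up to $o(1)$, so they cancel in $W$. Hence

$$\mathbb E\Delta_i=\frac1K\sum_kb_{k,i}G_k+o(1),\qquad G_k\in[1-\beta,1].$$

It follows that $|1-b\,\mathbb E\Delta_i|\le\beta+2\phi_i(b)+o(1)$.

*Variance.* The variance of $\langle W,y\rangle$ is $T_1+T_2+T_3$, where

$$T_1=\operatorname{Var}\langle W,\mu\rangle,\qquad T_2=\sum_tW_t^2\,\mathbb E\mu_t^2,\qquad T_3=\sum_{t\ne t'}W_tW_{t'}\,\mathbb E|\Xi_{tt'}|^2 .$$

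The other pairs are independent. Applying Jensen's inequality over $k$ to each pair gives

$$T_1\le\frac1K\sum_k\sum_{u'}\pi_{u'}\langle W,f^{(k)}_{u'}\rangle^2 .$$

Likewise, for $t$ in the support of an own filter $w_u$,

$$\mathbb E\mu_t^2\le\frac1K\sum_k\Big(2(\nu^{(k)}_t)^2+2f^{(k)}_u(t)^2+\sum_{u'}\pi_{u'}f^{(k)}_{u'}(t)^2\Big)+o(1).$$

Each of the $2n$ filters thus contributes at most the average over $k$ of $\mathcal I+2\mathcal N+2\mathcal S$, up to $o(1)$. Therefore $T_1+T_2\le4nA+o(1)$.

In fast fading, $T_3=0$. In general, for $t\ne t'$, the variables $s_{k,t-l}\bar s_{k,t'-l}$ are orthonormal in $(k,l)$. Indeed, they have mean zero, and for one ED and two distinct delays the smallest of the four time indices occurs only once. Since the tap correlations have modulus at most one,

$$T_3\le\frac1{K^2}\sum_k\sum_l(\tilde\rho^{(k)}_l)^2\;\mathbb E\Big(\sum_t|W_t|\,p_{k,t-l}\Big)^2 .$$

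Fix $k$. The last expectation is at most twice the squared own contribution, plus twice the squared mean of the other contributions, plus their variance. After summing over $l$ with the weights $(\tilde\rho^{(k)}_l)^2$, these three terms are at most

$$2n\sum_{j}\sum_tW_t^2f^{(k)}_{u_j}(t)^2,\qquad 2\sum_l(\tilde\rho^{(k)}_l)^2\Big(\sum_t|W_t|P_{t-l}\Big)^2,\qquad \sum_tW_t^2\sum_{u'}\pi_{u'}f^{(k)}_{u'}(t)^2,$$

where $u_j=u_{i,j}^{b_{k,i}}$. By Cauchy–Schwarz over the $2n$ filters, the middle term is at most $8n\sum_j\mathcal F$, with $\mathcal F$ evaluated at $u_j$. The other two add up to at most $2n\sum_j\mathcal S+o(1)$. Hence $T_3\le8n^2B/K+o(1)$.

Finally, $v_i\ne b$ implies $(1-b\Delta_i)^2\ge1$. Markov's inequality and $\min\{1,s+x^2\}\le s+x$, for $s,x\ge0$, complete the proof. ∎

The next statement adapts the argument of [1], [2].

**Proposition 1.** *Assume that:*

1. *The loss satisfies $F\ge F^*$.*
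2. *$F(\mathbf w+\mathbf d)\le F(\mathbf w)+\nabla F(\mathbf w)^{\rm T}\mathbf d+\frac12\sum_i\ell_id_i^2$ for all $\mathbf w,\mathbf d$, with $\ell_i\ge0$.*
3. *Each $\tilde g_{k,i}$ is unbiased and has variance at most $\varsigma_i^2/n_{\rm b}$.*

*Run $N$ rounds of a $\delta$-reliable scheme, with independent channels and fresh randomness in each round. For $n_{\rm b}=N/\gamma$ and $\eta=(\|\boldsymbol\ell\|_1n_{\rm b})^{-1/2}$,*

$$\mathbb E\,\frac1N\sum_{j=0}^{N-1}\|\nabla F(\mathbf w^{(j)})\|_1\le\frac{\sqrt{\|\boldsymbol\ell\|_1/\gamma}\,\big(F(\mathbf w^{(0)})-F^*+\gamma/2\big)+2\sqrt\gamma\,\|\boldsymbol\varsigma\|_1}{(1-2\delta)\sqrt N}.$$

*Proof.* Let $\mathbf g$ be the current gradient. If $g_i\ne0$, Cantelli's inequality shows that a vote differs from $\operatorname{sign}g_i$ with probability at most $\varsigma_i/(2|g_i|\sqrt{n_{\rm b}})$. By (2), the expected decrease of $F$ in one round is at least

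$$\eta(1-2\delta)\|\mathbf g\|_1-\frac{2\eta\|\boldsymbol\varsigma\|_1}{\sqrt{n_{\rm b}}}-\frac{\eta^2\|\boldsymbol\ell\|_1}2 .$$

Summing over the rounds proves the claim. ∎

## IV. How Many Bins Does a Vote Need?

Both lower bounds below start from the same inequality. Take fast fading and zero offsets. Let all EDs hold one uniformly random vote vector, and reveal all randomness of the scheme to the ES. Put $P_t=\sum_k|x_{k,t}|^2/\sigma^2$, so that $\mathbb E\|P\|_1\le\Gamma M$.

Given $P$, the vector $y$ has density $\mathcal E_\mu$ with $\mu=1+\rho*P$. The phases of $r$ are independent and uniform, so they carry no information. By (2), each vote is recovered with error probability at most $\delta$. Fano's inequality and the variational bound on mutual information then give, for every density $Q$,

$$c_\delta\,q\le\mathbb E\,\mathrm{KL}(\mathcal E_\mu\,\|\,Q). \tag{3}$$

### A. Arbitrary Profiles

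Let $\rho$ be supported on $\{0,\dots,D-1\}$, and let $H$ be the $3D\times2D$ matrix with $H_{tu}=\rho_{t-u}$. For an envelope $P\in\mathbb R_+^{2D}$, put $\nu=\mathbf 1+HP$ and $g_u=He_u/\nu$, where $e_u$ is a coordinate vector. Over $a_u>0$, for $u$ in the support of $P$, minimize

$$\sum_u\frac{P_u}{a_u}+\ln\det\Sigma,\qquad \Sigma=I+\sum_uP_ua_u\,g_ug_u^{\rm T}. \tag{4}$$

The objective diverges if any $a_u$ tends to $0$ or $\infty$. Its first term is strictly convex in the variables $\ln a_u$, and its second is convex in them by the Cauchy–Binet formula. Thus the minimizer is unique. At this minimizer, define

$$\pi_u=\frac{P_u}{a_u},\qquad\psi_u=a_ug_u,\qquad V(P)=\sum_u\pi_u,$$

and set

$$m^\star=\inf_{P\ne0}\frac{3D+\|P\|_1/\Gamma}{V(P)}. \tag{5}$$

We will show that $V(P)$ governs both the number of votes that the envelope can carry and the cost of describing its output.

**Lemma 2.** *At the minimizer, for all $u$ in the support of $P$ and all $t$:*

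1. *$\psi_u^{\rm T}\Sigma^{-1}\psi_u=1$ and $\Sigma=I+\sum_{u'}\pi_{u'}\psi_{u'}\psi_{u'}^{\rm T}$.*
2. *$\psi_u(t)^2\le\Sigma_{tt}\le3$.*
3. *$V\le3D$ and $\ln\det\Sigma\le V(1+\ln9D)$.*

*Moreover, $m^\star\le12D$ if $\Gamma\ge1$.*

*Proof.* Part 1 is the first-order condition for (4). By Cauchy–Schwarz, it implies $\psi_u(t)^2\le\Sigma_{tt}$. Since $\sum_uP_ug_u(t)=1-1/\nu_t\le1$,

$$\Sigma_{tt}-1=\sum_uP_ug_u(t)\,\psi_u(t)\le\sqrt{\Sigma_{tt}}.$$

This proves part 2.

Part 1 also gives $V=\operatorname{tr}(I-\Sigma^{-1})$. Each eigenvalue $s$ of $\Sigma$ lies in $[1,9D]$ and satisfies $\ln s\le(1-1/s)(1+\ln s)$. This proves part 3.

For $P=De_1$, part 1 gives $V^2/(1-V)=D^2\|g_1\|_2^2$. Some tap has power at least $1/D$, so the right side is at least $1/4$. Hence $V\ge1/3$, and (5) gives $m^\star\le12D$. ∎

**Lemma 3.** *There is a density $Q_0$, depending only on $H$, such that for every $P\in\mathbb R_+^{2D}$,*

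$$\mathrm{KL}(\mathcal E_\nu\,\|\,Q_0)\le C\big(1+V(P)\ln2D\big)\ln(2D+\|P\|_1).$$

*Proof.* We approximate $HP$ by a vector with a short description. For $P=0$, take $V=0$ and use the zero vector. Suppose that $P\ne0$.

*Step 1: a small span.* Select vectors $\psi_u$ one at a time, as long as one of them has squared distance greater than $e$ from the span of those already selected. If $d_0$ vectors are selected, their Gram determinant is at least $e^{d_0}$.

By Lemma 2, the selected vectors form a matrix $\Sigma^{1/2}Z$, where $Z$ has unit columns. Eigenvalue interlacing, Hadamard's inequality, and $\Sigma\succeq I$ give

$$\det(Z^{\rm T}\Sigma Z)\le\det(Z^{\rm T}Z)\det\Sigma\le\det\Sigma .$$

Thus $d_0\le\ln\det\Sigma$. For every $u$, the component $\psi_u^\perp$ orthogonal to the selected span satisfies $\|\psi_u^\perp\|_2^2\le e$.

*Step 2: sampling.* We have $HP/\nu=\sum_u\pi_u\psi_u$. Draw $\lceil V\rceil$ independent indices from $\pi/V$. The sum of the corresponding $\psi_u^\perp$, multiplied by $V/\lceil V\rceil$, estimates $\sum_u\pi_u\psi_u^\perp$ with mean squared error at most $eV$. Hence some vector $\zeta$ in the span of at most $d_0+\lceil V\rceil$ columns of $H$ satisfies

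$$\|(\zeta-HP)/\nu\|_2^2\le eV .$$

At most $16eV$ entries of $(\zeta-HP)/\nu$ exceed $1/4$ in modulus. Correct these entries of $\zeta$ exactly by adding coordinate vectors. Now $\zeta$ lies in a space $U$ spanned by $d\le C(1+V\ln2D)$ members of a fixed dictionary. The dictionary consists of the $2D$ columns of $H$ and the $3D$ coordinate vectors. Also, $\|\zeta\|_2\le\frac54\|P\|_1+D$.

*Step 3: rounding.* Fix an orthonormal basis for every such space. Round the coordinates of $\zeta$ to multiples of $1/(2\sqrt{3D})$, obtaining $\hat\zeta$ with $\|\hat\zeta-\zeta\|_2\le1/4$. Since $\nu\ge1$, we can write

$$\hat\nu:=\mathbf 1+\hat\zeta=\nu(\mathbf 1+\epsilon),\qquad\|\epsilon\|_\infty\le\tfrac12,\qquad\|\epsilon\|_2^2\le2eV+\tfrac18 .$$

Consequently,

$$\mathrm{KL}(\mathcal E_\nu\|\mathcal E_{\hat\nu})=\sum_t\int_0^{\epsilon_t}\frac{x\,dx}{(1+x)^2}\le2\|\epsilon\|_2^2 .$$

*Step 4: mixing.* Give weight $2^{-d-1}$ to $d$, weight $(5D)^{-d}$ to the list of dictionary members, and weight $1/(3(1+|j|)^2)$ to each integer coordinate $j$. The products of these weights sum to at most one. Let $Q_0$ be the normalized mixture of the densities $\mathcal E_{\hat\nu}$ over all descriptions with $\hat\nu>0$.

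Our description has weight at least $\exp(-C(d+1)\ln(2D+\|P\|_1))$. Keeping only its term in the mixture proves the lemma. ∎

**Theorem 1.** *Let $J=0$, $\Gamma\ge1$, and $K\ge160/\delta$. For every profile supported on $\{0,\dots,D-1\}$,*

$$\frac{c\,c_\delta\,m^\star}{\ln(2D)\,\ln(2\Gamma D)}\;\le\;m_{\rm opt}\;\le\;\frac C\delta\left(1+\sqrt{\frac D{\delta K}}\right)m^\star .$$

*The upper bound is attained by the scheme of Section III. If reliability is required only in fast fading, both bounds hold for every $K\ge1$, and the square root can be omitted.*

*Proof.* *Upper bound.* Choose $P$ whose ratio in (5) is at most $2m^\star$, and use the period $M_0=\lceil3D+\|P\|_1/\Gamma\rceil$. In the first $2D$ bins of each period, use the energies $a_u$ from (4) and the densities $\theta\pi_u$, where $0<\theta\le1$. Place no pulses elsewhere. On the first $3D$ bins of the period, use the filters

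$$w_u=(\Sigma^{-1}\psi_u)/\nu .$$

The pulses of one period do not reach the next, and $f_u=\nu\psi_u$. By Lemma 2,

$$\langle w_u,f_u\rangle=1,\qquad \mathcal I\le\psi_u^{\rm T}\Sigma^{-1}(\Sigma-I)\Sigma^{-1}\psi_u\le1,\qquad \|w_u\nu\|_2^2=\|\Sigma^{-1}\psi_u\|_2^2\le1 .$$

Hence $\mathcal N\le1$. Part 2 of Lemma 2 gives $\mathcal S\le3+2$. In addition, $\mathcal F\le\theta^2\|w_u\nu\|_1^2\le3D\theta^2$.

Lemma 1 therefore applies with $\beta=0$, $A=7$, and $B=5+3D\theta^2$. Choose

$$n=\lceil112/\delta\rceil,\qquad\theta=\min\Big\{1,\sqrt{\delta K/(96D)}\Big\}.$$

Then $4A/n+8B/K\le3\delta/4$, so the scheme is $\delta$-reliable for large $q$. Its cost is $nM_0/(\theta V)\le4nm^\star/\theta$. In fast fading, take $\theta=1$.

*Lower bound.* For any $P\in\mathbb R_+^{2D}$, put $X=(3D+\|P\|_1/\Gamma)/m^\star$. By (5) and Lemma 2,

$$V\le\min\{X,3D\},\qquad X\ge\tfrac14,\qquad 2D+\|P\|_1\le12\Gamma D(1+X).$$

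Since $\ln(1+X)/X$ is decreasing, $\min\{X,3D\}\ln(1+X)\le X\ln(1+3D)$. Lemma 3 now gives

$$\mathrm{KL}(\mathcal E_\nu\|Q_0)\le CX\ln(2D)\ln(2\Gamma D). \tag{6}$$

Split the frame into $\lceil M/D\rceil$ blocks of $D$ bins, the last possibly shorter. The output means in a block are among entries $D+1,\dots,2D$ of $\mathbf 1+HP$. Here $P$ collects the input energies in that block and the preceding one.

Take $Q$ in (3) to be the product of the corresponding marginals of $Q_0$. Marginalization does not increase relative entropy. Each input is counted at most twice, so the values of $X$ have expected sum at most $(5M+3D)/m^\star$. Thus (3) and (6) yield

$$c_\delta\,q\le C\,\frac{M+D}{m^\star}\,\ln(2D)\ln(2\Gamma D).$$

Letting $q\to\infty$ completes the proof. ∎

**Example 1 (a linear cost can be nearly necessary).** Let $\Gamma\ge1$, and suppose that $j=\lceil3\ln2\Gamma D\rceil\le D$. Let $\rho$ be the $j$-fold convolution of the uniform distribution on $\lfloor D/j\rfloor$ taps. Its $3D$-point Fourier transform satisfies $|\hat\rho_s|\le\min\{1,(3j/|s|)^j\}$ for $|s|\le3D/2$.

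Put $E=\|P\|_1$ and evaluate (4) at $a_u=E$. Since $\nu\ge1$ and $H$ consists of columns of the circulant matrix of $\rho$,

$$V(P)\le1+\sum_s\ln(1+E^2|\hat\rho_s|^2)\le1+(18j+1)\ln(1+E^2)+3DE^2e^{-2j}.$$

For $E\le\Gamma D^2$, this is at most $C\ln^2(2\Gamma D)$. For larger $E$, the ratio in (5) is at least $D/3$. The lower bound of Theorem 1 therefore gives

$$m_{\rm opt}\ge c\,c_\delta\,D/\ln^4(2\Gamma D).$$

### B. Non-Increasing Profiles

A non-increasing profile has a sharp leading edge. The ES can detect this edge while earlier pulses are still decaying.

**Theorem 2.** *Let $\Gamma\ge1$, $K\ge384/\delta$, and $L\ge1$. There is one scheme that is $\delta$-reliable, for large $q$, on every non-increasing profile with $\sum_ll\rho_l\le L$. It uses at most*

$$C\big(L^{2/3}/\delta+J/\delta^2\big)$$

*bins per vote. It needs no further knowledge of the profile.*

*Proof.* Put $m=\lceil\max\{3L^{2/3},4J/\delta\}\rceil$ and $\chi=\sum_{l<m}\rho_l$. Take $M_0=1$, $\pi_u=1/m$, $a_u=m\Gamma$, and

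$$w_u(t)=\frac{1}{m\Gamma\chi}\begin{cases}1,&u\le t<u+m,\\-1,&u-m\le t<u,\\0,&\text{otherwise.}\end{cases}$$

The positive scale factor does not affect the decision, so the ES need not know $\chi$.

The profile is a mixture of uniform distributions on $\{0,\dots,Y-1\}$, where $\mathbb EY\le2L+1\le3L$. By Jensen's inequality,

$$\chi=\mathbb E\min\{1,m/Y\}\ge\mathbb E\frac m{m+Y}\ge\frac m{m+3L}.$$

Since $m\ge3L^{2/3}\ge3$, it follows that $1/(m\chi^2)\le4/3$ and $1/(m\chi)\le2/3$. Moreover, $\|\rho\|_2^2\le\chi^2+\rho_m\le\chi^2+\chi/m$. Hence $\kappa:=\|\rho\|_2^2/\chi^2\le5/3$.

Let $G(d)=\sum_{l=d}^{d+m-1}\rho_l$. Then

$$\langle w_u,f_{u'}\rangle=\frac{G(d)-G(d-m)}{\chi},\qquad d=u-u'-\tau .$$

For $u'=u$, monotonicity places this value in $[1-J/m,1]$. The function $G$ rises from $0$ to $G(0)=\chi$ and then decreases to $0$. Therefore $|\langle w_u,f_{u'}\rangle|\le1$ and $\sum_{u'}|\langle w_u,f_{u'}\rangle|\le2m$. This gives $\mathcal I\le2$.

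Using $P_u=\Gamma$ and $\nu_t=1+\Gamma\le2\Gamma$, direct substitution gives

$$\mathcal N\le\frac8{m\chi^2},\qquad\mathcal S\le3\kappa,\qquad\mathcal F=4\kappa .$$

Lemma 1 applies with $A=18$, $B=12$, and $\beta=J/m\le\delta/4$. For $n=\lceil288/\delta\rceil$, we have $4A/n+8B/K+\beta\le3\delta/4$. The cost is $nm$. ∎

For the exponential profile, we can match this bound without logarithmic losses. The reason is that the received power cannot fall faster than the profile does.

**Lemma 4.** *For $A>0$, let $\mathcal M_A=\{\nu:1\le\nu_1\le\dots\le\nu_M\le e^A\}$. Then*

$$\ln\int_{\mathbb R_+^M}\max_{\nu\in\mathcal M_A}\mathcal E_\nu(y)\,dy\le\tfrac32(A^2M)^{1/3}+\ln(M+1).$$

*Proof.* A maximizer consists of three parts:

- a possibly empty run at the value $1$;
- interior runs of lengths $n_1,\dots,n_j$, with values $1<\lambda_1<\dots<\lambda_j<e^A$;
- a possibly empty run at the value $e^A$.

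An interior run can be moved slightly in either direction, and any prefix of it can be lowered slightly. Optimality therefore forces its value $\lambda$ to equal the mean of $y$ on the run. It also forces all partial sums of $y_t-\lambda$ on the run to be nonnegative.

For almost every vector of length $n$, exactly one of its $n$ cyclic shifts satisfies the partial-sum condition. It is the shift that starts just after the minimum of the centered partial sums. Thus an interior run of length $n$ with mean in $d\lambda$ contributes

$$\frac1n\cdot\frac{n^n\lambda^{n-1}\,d\lambda}{(n-1)!}\cdot\lambda^{-n}e^{-n}=\frac{n^ne^{-n}}{n!}\,\frac{d\lambda}\lambda\le\frac1{\sqrt{2\pi n}}\,\frac{d\lambda}\lambda .$$

Integrating over the ordered values gives the factor $A^j/j!$. Each end run contributes at most one, and the first has at most $M+1$ possible lengths. For every $s>0$, the integral is therefore at most

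$$(M+1)\,e^{sM}\sum_{j\ge0}\frac{A^j}{j!}\Big(\sum_{n\ge1}\frac{e^{-sn}}{\sqrt{2\pi n}}\Big)^j\le(M+1)\exp\Big(sM+\frac A{\sqrt{2s}}\Big).$$

Choose $s=\frac12(A/M)^{2/3}$. ∎

**Theorem 3.** *Let $\rho_l=(1-e^{-1/L})e^{-l/L}$. For every $K$, $\Gamma$, and $J$,*

$$m_{\rm opt}\ge\tfrac23\,c_\delta\,L^{2/3}.$$

*Consequently, for fixed $\delta$, we have $m_{\rm opt}=\Theta(L^{2/3})$ uniformly over $L\ge1$, $\Gamma\ge1$, $K\ge384/\delta$, and $J\le L^{2/3}$.*

*Proof.* In (3), every input satisfies $\mu_{t+1}\ge e^{-1/L}\mu_t$. Rescale $y_t$ by $e^{t/L}$. The rescaled mean vector lies in $\mathcal M_{M/L+j}$, where $j=1+\lfloor\ln(1+\|P\|_1)\rfloor$.

Let $Q_j$ be the normalized integrand of Lemma 4 for $A=M/L+j$, and put $Q=\sum_{j\ge1}2^{-j}Q_j$. At every $y$, the logarithm of the ratio of the output density to $Q$ is at most

$$\tfrac32\big((M/L+j)^2M\big)^{1/3}+\ln(M+1)+j\ln2 .$$

This expression is increasing and concave in $j$, and $\mathbb Ej\le1+\ln(1+\Gamma M)$. Hence (3) gives $c_\delta q\le\big(\frac32L^{-2/3}+o(1)\big)M$, which is the lower bound.

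The profile is non-increasing and has mean delay $1/(e^{1/L}-1)\le L$. Theorem 2 supplies the upper bound. ∎

### C. Trade-offs and Comparisons

With the rule of [1], which sets the excess delay to four times the root-mean-square delay spread, an exponential profile costs about $8L+2J$ bins per vote. Theorems 2 and 3 show that the optimal dependence on $L$ is $L^{2/3}$. Example 1 shows that a polynomial gain is not available for every profile.

The lower bounds use only fast fading and unanimous votes, so they also apply to cooperating EDs. They concern one round of aggregation. They do not apply to schemes that assume a slowly varying channel, for which subcarrier voting [3] is cheaper.

The constructions have costs of their own. They need a shared random seed, and their single-bin pulses have high peak power. The constants are not optimized, so the gain over [1] is asymptotic in the delay spread. We claim no improvement for the short pedestrian channel simulated there. Model (1) also omits the leakage caused by fractional delays.

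## V. Concluding Remarks

A guard time after every pulse is not needed for non-coherent MV. With shared randomness and enough EDs, a weighted energy detector can separate overlapping pulses under any time variation of the Rayleigh taps. For synchronized EDs, $\Gamma\ge1$, and $K\ge D$, this is optimal up to two logarithmic factors for every profile with $D$ taps. For the exponential profile, the optimal cost has the exact order $L^{2/3}$. It remains open whether the factor $\sqrt{D/K}$ in Theorem 1 can be removed, and how the cost changes when a minimum coherence time is guaranteed.

## References

[1] A. Şahin, B. Everette, and S. S. M. Hoque, "Over-the-air computation with DFT-spread OFDM for federated edge learning," arXiv:2112.13439, 2021.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

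[3] A. Şahin, "Distributed learning over a wireless network with non-coherent majority vote computation," arXiv:2209.04692, 2022.

[4] A. Şahin and X. Wang, "Reliable majority vote computation with complementary sequences for UAV waypoint flight control," arXiv:2309.15193, 2023.

[5] A. Şahin, "Over-the-air majority vote computation with modulation on conjugate-reciprocal zeros," arXiv:2405.02981, 2024.

[6] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[7] M. Z. Win and R. A. Scholtz, "Ultra-wide bandwidth time-hopping spread-spectrum impulse radio for wireless multiple-access communications," *IEEE Trans. Commun.*, 2000.

[8] M. E. Şahin and H. Arslan, "Inter-symbol interference in high data rate UWB communications using energy detector receivers," in *Proc. IEEE Int. Conf. Ultra-Wideband*, 2005.

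[9] T. Koch and A. Lapidoth, "On multipath fading channels at high SNR," arXiv:0901.0521, 2009.

[10] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 1978.

[11] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015.

[12] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constr. Approx.*, 2013.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[14] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, 1987.

[15] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, 1956.

[16] F. Gao and R. A. Vitale, "Intrinsic volumes of the Brownian motion body," *Discrete Comput. Geom.*, 2001.

[17] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

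[18] W. Kotłowski, W. M. Koolen, and A. Malek, "Online isotonic regression," arXiv:1603.04190, 2016.
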